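# Lee Inference under Interference: Finite-Sample Prediction Sets and Bounds When Units Compete for Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee bounds and conformalized Lee prediction sets assume that one unit's assignment cannot affect another unit's selection. This paper removes that assumption. Selection is *monotone of order $t$* if any $t$ or fewer selected controls would stay selected after entering treatment, whether or not they take the places of treated units. Job displacement of any strength has order one. Selection spillovers are otherwise unrestricted, and outcome spillovers from such an exchange must lie within a known tolerance. Under complete randomization, the Lee likelihood ratio bound survives as an inequality for a $t$th moment. For a prespecified score, order one gives finite-sample marginal coverage of individual treatment effects at the usual cutoff when the control selection rate is known. Estimating that rate costs an explicit stability factor. For a prespecified target at confidence level $1-\delta$, the always-selected share $\pi$ is replaced in large samples by $\delta^{1/t}\pi$. For means of bounded outcomes, this share is optimal over designs and procedures in the limit of small selection rates. With bounded outcomes and no outcome spillovers, valid confidence bounds can approach the Lee bounds uniformly if and only if $t\to\infty$. They can do so at the root-$n$ rate if and only if $t$ is at least of order $\sqrt n$.

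## 1 Introduction

Wages are observed only for people who find work, and the participants in a training experiment often look for work in the same market. A trainee who is hired may displace someone else (Crépon et al., 2013). Selection then depends on the whole assignment vector.

The trimming bounds of D. S. Lee (2009) exclude this possibility, and so does the conformalized Lee inference of J. H. Lee (2026). Both rest on a fixed stratum of always-selected units, which makes up a share $\pi$ of the treated-selected population. Its treated outcome distribution $Q$ and the observed treated-selected distribution $P$ satisfy
$$Q\le P/\pi.$$
Under interference there is no fixed stratum. Exchanging the assignments of two units may change the selection status of thousands.

This paper determines how much of the inequality remains. It assumes that any group of at most $t$ selected controls would stay selected after entering the program, even by taking the places of treated units. No network is specified, and neither the number nor the strength of the selection spillovers is bounded. Wage spillovers from such an exchange must lie within a known tolerance, which is zero in the following summary. The guarantees are for complete randomization.

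The first main result is a finite-sample replacement for $Q\le P/\pi$. For every prespecified event, the realized ratio $\pi Q/P$ has $t$th moment at most one, after a correction of $t$ units to each count. In large samples, the original inequality therefore holds with probability $1-\delta$ once $\pi$ is replaced by $\delta^{1/t}\pi$. A converse holds under every design: interference of order $t$ can imitate a hidden selection bias of odds ratio $R$ with probability $R^{-t}$.

The second main result concerns individual treatment effects. For a prespecified score and rank, the first $t$ factorial moments of the number of missed selected controls are at most those of ordinary conformal prediction without selection or interference. Marginal coverage is a first-moment statement, so it survives arbitrary displacement. A guarantee on the realized coverage rate costs more. The quantile level $1-\delta^{1/t}\alpha\pi$ suffices in large samples. No valid cutoff rule can improve the exponent by more than a factor $1+\eta$, where $p_0,p_1$ are the selection rates and $\eta=\alpha p_0/(1-p_1)\le1$.

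The third main result concerns the mean effect for bounded wages. Ordinary Lee bounds become valid in finite samples after widening by a term of order $\log(2/\delta)/t+t/n$, provided both arms and the selected controls have size of order $n$. A loss of order $1/t$ is unavoidable under every design. At order one, individual effects can thus be predicted with the usual marginal guarantee, although valid confidence bounds for their average cannot converge uniformly to the Lee bounds.

Section 2 gives the model, the moment inequality and its converse. Section 3 treats prediction, Section 4 treats mean effects, and Section 5 evaluates the cutoffs at the Job Corps selection rates. All proofs are in the appendix.

### 1.1 Related Work

**Sample selection and Lee bounds.** The trimming argument comes from Horowitz and Manski (1995), Zhang and Rubin (2003) and D. S. Lee (2009). Semenova (2025) and Ji, Lei and Spector (2023) develop covariate-assisted versions. These papers assume no interference. Halloran and Hudgens (2012) bound principal effects when interference is confined to small independent groups. The present paper concerns one market observed once.

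**Interference.** Changing one unit's treatment while holding the others fixed defines the effect of Halloran and Struchiner (1995). Sävje, Aronow and Hudgens (2021) estimate its expected average when units are, on average, interference dependent with $o(n)$ others. Other results use a network (Li and Wager, 2022; Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026) or an equilibrium price (Munro, Kuang and Wager, 2025). Choi (2017) is closest in spirit. He bounds attributable effects under unknown interference, assuming that outcomes are at least as large as they would be with nobody treated. These papers do not address outcomes truncated by selection.

**Conformal causal inference.** Lei and Candès (2021) and Jin, Ren and Candès (2023) construct prediction sets for individual effects. The $1-\alpha\pi$ cutoff is due to J. H. Lee (2026). The beta-binomial law for the number of conformal errors is classical (see Gazin, Blanchard and Roquain, 2024). Bian and Barber (2023) and Liang and Barber (2023) study a gap between marginal and training-conditional coverage caused by unstable algorithms. Here the gap is caused by the market.

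**Proof techniques.** The upper bounds use double counting in the style of Lubell (1966) and a harmonic sum as in Benjamini and Yekutieli (2001). The lower bounds use random partitions by exponential clocks (Buchbinder, Naor and Schwartz, 2013; Miller, Peng and Xu, 2013). The partition generates an odds-ratio bias of the kind studied by Rosenbaum (1987).

## 2 Setup, Monotonicity under Interference, and Predictive Target

There are $n$ fixed units with covariates $X_i$. An assignment is the set $d\subseteq\{1,\dots,n\}$ of treated units. Under $d$, unit $i$ has a selection indicator $S_i(d)$ and, if selected, a real wage $Y_i(d)$. A *market* is a specification of these functions. Let
$$I_0(d)=\{i\notin d:S_i(d)=1\},\qquad I_1(d)=\{i\in d:S_i(d)=1\}.$$
A *design* is a distribution for the realized assignment $D$. The researcher observes $D$, the covariates, the selection indicators and the wages of selected units. Write $M_0=|I_0(D)|$ and $M_1=|I_1(D)|$, and fix an integer $t\ge1$.

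**Assumption 1 (Complete randomization).** $D$ is uniform over sets of size $n_1\ge1$, and $n_0=n-n_1\ge t$.

**Assumption 2 (Monotone selection of order $t$).** For every $d$, every $G\subseteq I_0(d)$ and every $H\subseteq d$ with $|H|\le|G|\le t$,
$$G\subseteq I_1\big((d\cup G)\setminus H\big).$$

Bernoulli assignment with a common probability reduces to Assumption 1 by conditioning on $|D|$. Order $t$ implies every lower order. Four examples indicate the scope of Assumption 2.

1. *No interference.* Ordinary monotone selection has every order.
2. *Displacement.* Suppose $S_i$ is nondecreasing in own treatment and nonincreasing in every other treatment. The market has order one.
3. *Rationing.* Suppose a fixed number of jobs go to the highest indices, with a fixed rule for ties. If each index depends only on own treatment and is weakly raised by it, the market has every order.
4. *Spillovers of either sign.* Suppose a unit is selected when its index is positive, and any one other assignment moves that index by at most $\gamma$. If own treatment raises it by at least $(2t-1)\gamma$, the market has order $t$.

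The exchanges with $H\ne\varnothing$ are essential. Monotonicity in own treatment alone does not restrict the experiment. One can select nobody when $|d|<n_1$, select everybody when $|d|>n_1$, and select arbitrarily when $|d|=n_1$.

For $i\in I_0(d)$, Assumption 2 ensures that the counterfactual wage and the individual treatment effect exist:
$$Y_i^*(d)=Y_i(d\cup\{i\}),\qquad \tau_i(d)=Y_i^*(d)-Y_i(d).$$
The predictive targets are the effects $\tau_i(D)$ of the selected controls in the study.

**Assumption 3 (Wage tolerance).** For a known $\varepsilon\ge0$, all $d,G,H$ as in Assumption 2, and all $i\in G$,
$$\big|Y_i\big((d\cup G)\setminus H\big)-Y_i^*(d)\big|\le\varepsilon.$$

If interference acts only on selection, then $\varepsilon=0$. Throughout, let
$$\rho=\frac{n_0}{n_1+1},\qquad \kappa_t=\binom{n}{n_1+t}\Big/\binom{n}{n_1}=\prod_{s=0}^{t-1}\frac{n_0-s}{n_1+1+s}\le\rho^t.$$

### 2.1 Lee-Type Domination in Moments

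Fix a function $g(x,y)$ with values in $[0,1]$, and let $g^-(x,y)=\inf_{|y'-y|\le\varepsilon}g(x,y')$. Define an unobserved total and an observed total:
$$F_0(d)=\sum_{i\in I_0(d)}g^-\big(X_i,Y_i^*(d)\big),\qquad F_1(d)=\sum_{i\in I_1(d)}g\big(X_i,Y_i(d)\big).$$

**Theorem 1 (Moment domination).** Under Assumptions 1–3,
$$\mathbb E\left[\left\{\frac{(F_0(D)-t+1)_+}{F_1(D)+t}\right\}^{t}\right]\le\kappa_t.$$
Hence, for $\delta\in(0,1)$, with probability at least $1-\delta$,
$$F_0(D)\le t-1+\delta^{-1/t}\rho\,\{F_1(D)+t\}.\tag{1}$$

To interpret (1), take $\varepsilon=0$. Let $\widehat P$ be the empirical treated-selected distribution, and let $\widehat Q$ be the empirical counterfactual distribution of the selected controls. With $\widehat\pi=(M_0/n_0)/(M_1/n_1)$, inequality (1) implies
$$\widehat Q(g)\le\frac{\widehat P(g)}{\delta^{1/t}\,\widehat\pi}+\frac{t(1+\rho\delta^{-1/t})}{M_0}.$$
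Each prespecified $g$ therefore obeys, up to the last term, the restriction of the Lee ambiguity set
$$\mathcal Q(P,s)=\{Q\ll P:dQ/dP\le1/s\}$$
with share $s=\delta^{1/t}\widehat\pi$.

### 2.2 Sharpness under an Arbitrary Design

The lower bounds use no covariates and no wage spillovers.

**Definition 1 (Reference experiment).** Fix a design, rates $0<p_0\le p_1<1$ with $\pi=p_0/p_1$, and distributions $P,Q$ on $\mathbb R$. Under $\mathbb P_Q$, units are independent given $D$. A treated unit is selected with probability $p_1$ and then has a wage drawn from $P$. A control is selected with probability $p_0$ and then has observed wage $0$ and an unobserved counterfactual wage drawn from $Q$.

The law of the observed data does not depend on $Q$. The case $Q=P$ is an ordinary Lee model without interference, called the *benchmark*.

**Theorem 2 (Interference imitates hidden bias).** Let $R>1$, $Q\ll P$ and $w=\pi\,dQ/dP$. Suppose that $w<R$ holds $P$-almost surely and that
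$$\int\frac{R\,(w-1)_+}{R-w}\,dP\le\frac{1-p_1}{p_1}.\tag{2}$$
For every $n$ and $t$ there is a random market, independent of $D$, whose realizations satisfy Assumptions 2 and 3 with $\varepsilon=0$, and for which
$$\Pr(\mathcal E)\ge R^{-t}\,\mathbb P_Q(\mathcal E).$$
This holds under every design and for every event $\mathcal E$ determined by the observed data, the counterfactual wages of the selected controls, and any independent randomization.

A procedure that errs with probability at most $\delta$ in every market of order $t$ must therefore err with probability at most $\delta R^t$ under $\mathbb P_Q$. This is a restriction whenever $R<\delta^{-1/t}$. If $Q\in\mathcal Q(P,s)$ with $s>\delta^{1/t}\pi$, then (2) holds for some such $R$ once $p_1$ is small enough.

*Remark.* For $t=1$ and complete randomization, the market can be taken to have pure displacement. Given a market of order one, define for sets $d\not\ni i$
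$$f_i(d)=\begin{cases}1,&|d|<n_1-1,\\ S_i(d\cup\{i\}),&|d|=n_1-1,\\ S_i(d),&|d|=n_1,\\ 0,&|d|>n_1.\end{cases}$$
Assumption 2 makes $f_i$ nonincreasing. The selection rule $f_i(d\setminus\{i\})$ agrees with $S_i(d)$ whenever $|d|=n_1$.

## 3 Counterfactual Prediction for Selected Controls

### 3.1 Conformal Algorithm

Fix $\alpha\in(0,1)$ and a real nonconformity score $V(x,y)$. The score must not depend on $D$. It may, for example, be fitted on an earlier cohort.

**Algorithm 1 (Conformal Lee prediction under interference).**

1. Compute a budget $\beta=\beta(D)\in[0,n]$ from the observed data.
2. Set $r=\min\{\lfloor\beta\rfloor,M_1\}$. Let $\widehat q$ be the $r$th largest treated-selected score, with $\widehat q=+\infty$ if $r=0$.
3. Set $\widehat C_1(x)=\{y:V(x,y')\le\widehat q\text{ for some }y'\text{ with }|y'-y|\le\varepsilon\}$.
4. For each $i\in I_0(D)$, report $\widehat C_1(X_i)-Y_i(D)$.

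The *plug-in budget* is $\beta=\alpha M_0/\rho$. It gives the cutoff of J. H. Lee (2026) with the share estimated by $(M_0/n_0)\big/\{(M_1+1)/(n_1+1)\}$, whenever that estimate is at most one.

Let $L$ be the number of selected controls whose reported set excludes $\tau_i(D)$. Let $\Gamma_t(d)$ be the ratio of the largest to the smallest value of $\max\{\beta(d'),1\}$ over all $d'$ with $|d'|=n_1$ and $|d'\setminus d|\le t$. Define
$$\omega_t=\mathbb E\log\Gamma_t(D)\in[0,\log n].$$
A constant budget has $\omega_t=0$.

**Theorem 3 (Finite-sample error moments).** Let $B_t(z)=z(z+1)\cdots(z+t-1)/t!$. Under Assumptions 1–3, with the convention $0/0=0$,
$$\mathbb E\left[\binom Lt\Big/B_t(\beta)\right]\le\kappa_t\,(1+t\omega_t).$$
Equality holds if there is no interference, $\varepsilon=0$, everyone is selected, the treated scores are distinct, and $\beta$ is a constant in $\{1,\dots,n_1\}$.

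**Corollary 1 (Coverage of individual effects).** Suppose Assumptions 1–3 hold.

(i) Let $\beta=\alpha\underline p\,(n_1+1)$, where $\underline p$ is a constant with $0<\underline p\le\mathbb EM_0/n_0$. For a control $J$ drawn uniformly at random,
$$\Pr\{\tau_J(D)\text{ is covered}\mid J\text{ is selected}\}\ge1-\alpha.$$

(ii) With the plug-in budget, $\mathbb E[L/M_0]\le\alpha(1+\omega_1)$.

(iii) For any budget, with probability at least $1-\delta$,
$$L\le t-1+\left(\frac{1+t\omega_t}{\delta}\right)^{1/t}\rho\,(\beta+t-1).$$

Parts (i) and (ii) need only order one. The correction in (ii) depends on how the *number* of selected controls responds to one exchange. Their identities may change freely. For example, $\omega_1\to0$ if both arms have size of order $n$, one exchange moves $M_0$ by $o(n)$, and $M_0/n$ exceeds a positive constant with probability $1-o(1/\log n)$. Without such stability, running the algorithm at level $\alpha/(1+\log n)$ still gives $\mathbb E[L/M_0]\le\alpha$.

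In (iii), the score may be chosen from $K$ prespecified candidates using the same data, at the cost of replacing $\delta$ by $\delta/K$.

The dependence on $\omega_1$ in (ii) cannot simply be dropped.

**Proposition 1 (Failure without aggregate stability).** Fix $t$ and $\alpha$. Let $n_1=\lfloor n/2\rfloor$, $V(x,y)=y$ and $\varepsilon=0$, and use the plug-in budget. The supremum of $\mathbb E[L/M_0]$ over markets of order $t$ tends to one as $n\to\infty$.

### 3.2 Optimality of the Cutoff

Take $V(x,y)=y$ and $\varepsilon=0$. A cutoff rule $\widehat q$ is any possibly randomized function of the observed data. Call it *valid* if $\Pr(L>\alpha M_0)\le\delta$ in every market of order $t$.

Let $P$ be uniform on $[0,1]$, so that cutoffs are quantile levels. Let $u^*$ be the supremum of the numbers $u$ for which some designs and valid rules satisfy $\mathbb P_P(\widehat q\le1-u)\to1$. The designs are arbitrary, except that the number of controls must diverge in probability. The rules may be tuned to the benchmark.

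**Theorem 4 (Best limiting cutoff).** Fix $t$ and $\alpha,\delta\in(0,1)$. If $\eta=\alpha p_0/(1-p_1)\le1$, then
$$\delta^{1/t}\,\alpha\pi\;\le\;u^*\;\le\;\delta^{1/\{(1+\eta)t\}}\,\alpha\pi.$$

Without interference, marginal and high-probability guarantees share the limiting level $1-\alpha\pi$. Under interference of fixed order they differ, however large the sample. The difference must be paid even when the true market has no interference.

## 4 Confidence Bounds for the Mean Effect

Suppose wages lie in $[0,1]$, and let
$$\theta=\frac1{M_0}\sum_{i\in I_0(D)}Y_i^*(D).$$
Subtracting the observed control mean gives the mean effect on the selected controls. We state upper bounds. Lower bounds follow by replacing wages with one minus wages.

The population and sample Lee upper bounds are $\mu(P,\pi)$ and $\widehat\mu$, where
$$\mu(P,s)=\int_0^1\min\Big\{1,\frac{P(Y>y)}s\Big\}dy,\qquad \widehat\mu=\int_0^1\min\Big\{1,\frac{n_0\,\#\{i\in I_1(D):Y_i(D)>y\}}{n_1M_0}\Big\}dy.$$
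We use two standard identities for the trimmed mean (D. S. Lee, 2009; Rockafellar and Uryasev, 2002):
$$\mu(P,s)=\max_{Q\in\mathcal Q(P,s)}\int y\,dQ=\min_{c\in[0,1]}\Big\{c+\frac1s\int(y-c)_+\,dP\Big\}.\tag{3}$$

All bounds are set to one when $M_0=0$. Call a bound $\widehat\theta$ *valid* if $\Pr(M_0>0,\ \theta>\widehat\theta)\le\delta$ in every market of order $t$ with $\varepsilon=0$. Let $\theta^*$ be the infimum of the numbers $u$ for which some designs and valid bounds satisfy $\mathbb P_P(\widehat\theta\le u)\to1$, again with a diverging number of controls.

**Theorem 5 (Lee bounds under interference).** Suppose wages lie in $[0,1]$.

(i) Under Assumptions 1–3, with probability at least $1-\delta$, either $M_0=0$ or
$$\theta\le\widehat\mu+\frac{\log(2/\delta)}t+\frac{n\,t}{n_1M_0}+\varepsilon.$$

(ii) Let $\delta<1/4$. For every $n$ and $t$ there is a benchmark with $(p_0,p_1)=(1/4,1/2)$ such that every valid bound, under every design, satisfies
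$$\mathbb P_P\left\{\widehat\theta\ge\mu(P,\pi)+\frac{1-(4\delta)^{1/(2t)}}2\right\}\ge\frac12.$$

(iii) Fix $t,\delta,P$ and $\pi$. Then $\theta^*\le\mu(P,\delta^{1/t}\pi)$ for every $p_1$, and
$$\lim_{p_1\downarrow0}\theta^*=\mu(P,\delta^{1/t}\pi).$$

Part (iii) identifies $\delta^{1/t}\pi$ as the exact trimming share for bounds whose limit depends on the selection rates only through their ratio. Parts (i) and (ii) determine how much monotonicity is needed to recover the classical conclusions.

**Corollary 2 (Thresholds for the order).** Fix $\delta<1/4$ and let the order be $t_n$. Consider benchmarks with wages in $[0,1]$ and $p_0\ge1/4$. Designs and valid bounds with $\{\widehat\theta-\mu(P,\pi)\}_+=o_p(1)$ uniformly over these benchmarks exist if and only if $t_n\to\infty$. The uniform rate $O_p(n^{-1/2})$ is attainable if and only if $\liminf t_n/\sqrt n>0$.

## 5 Numerical Illustration

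J. H. Lee (2026) reports Job Corps selection rates $p_0=0.4220$ and $p_1=0.4522$, with $\pi=0.9331$. At $\alpha=0.10$ these give $\eta=0.077$ and the marginal level $1-\alpha\pi=0.9067$. The table evaluates Theorem 4 at $\delta=0.05$. It reports large-sample limits at these rates and is not a reanalysis of the data.

| Order $t$ | 1 | 2 | 5 | 20 | 100 |
|---|---|---|---|---|---|
| Sufficient quantile level | 0.9953 | 0.9791 | 0.9487 | 0.9197 | 0.9094 |
| Necessary quantile level | 0.9942 | 0.9768 | 0.9465 | 0.9188 | 0.9092 |

Protecting realized coverage against arbitrary displacement is expensive. The cost is small if monotonicity holds for groups of a hundred.

## 6 Conclusion

Under complete randomization and a known wage tolerance, monotone selection for groups of size $t$ preserves $t$ moments of the Lee domination inequality. One moment is enough for marginal prediction with a prespecified score and budget. For prespecified targets, confidence statements hold in large samples with the smaller share $\delta^{1/t}\pi$. A researcher can therefore report the smallest order at which a conclusion survives.

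Two questions remain open. The exact constant is established only in the limit of small selection rates, and Theorem 4 leaves a factor $1+\eta$ in the exponent at fixed rates. The guarantees also do not cover an arbitrary score trained inside the same market, because an exchange of assignments can alter the training sample.

## 7 Appendix

### 7.1 Two Lemmas

For a set $e$ of size $n_1+t$, call $G\subseteq e$ *admissible* if $|G|=t$ and $G\subseteq I_0(e\setminus G)$.

**Lemma 1 (Exchange).** Suppose Assumptions 1–3 hold.

(a) If $G,G'\subseteq e$ are admissible and $i\in G'\setminus G$, then $i\in I_1(e\setminus G)$ and $|Y_i(e\setminus G)-Y_i^*(e\setminus G')|\le\varepsilon$.

(b) Let $E$ be uniform over sets of size $n_1+t$. For every $f\ge0$,
$$\mathbb E\sum_{G\subseteq I_0(D),\,|G|=t}f(D,G)=\kappa_t\,\mathbb E\sum_{G\subseteq E\text{ admissible}}f(E\setminus G,G).$$

*Proof.* At the assignment $e\setminus G'$, the members of $G'\setminus G$ are selected controls and the members of $G\setminus G'$ are treated. The two sets have equal size, at most $t$, and exchanging them gives $e\setminus G$. Assumptions 2 and 3 yield (a).

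The map $(d,G)\mapsto(d\cup G,G)$ is a bijection between the pairs summed on the two sides of (b). The ratio of the normalizing constants is $\kappa_t$. ∎

**Lemma 2 (Exponential clocks).** Let $K$ be a set of units. For $i\in K$, let $0<a_i<b_i<1$ satisfy $b_i(1-a_i)/\{a_i(1-b_i)\}=R$. Let $\ell_d$ be the law of the subset of $K$ that contains each $i$ independently, with probability $a_i$ if $i\in d$ and $b_i$ otherwise. There are random sets $A(d)\subseteq K$ and a random family of *clear* assignments with the following properties.

(a) For every $d$, the set $A(d)$ has law $\ell_d$, and $\Pr\{d\text{ is clear},\,A(d)=A\}\ge R^{-t}\ell_d(A)$ for every $A\subseteq K$.

(b) Within $K$, select $A(d)$ if $d$ is clear, and select $K\cap d$ otherwise. Then a control $i\in K$ selected at $d$ is selected at every $d'\ni i$ with $|d\triangle d'|\le2t$.

*Proof.* Give each $A\subseteq K$ an independent standard exponential variable $\xi_A$, common to all assignments. Put $T_d(A)=\xi_A/\ell_d(A)$, and let $A(d)$ minimize $T_d$. Call $d$ clear if $T_d(A')>R^t\,T_d(A(d))$ for all $A'\ne A(d)$.

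The variable $T_d(A)$ is exponential with rate $\ell_d(A)$. The minimum of the others is independent of it and has rate $1-\ell_d(A)$. Hence $A(d)\sim\ell_d$, and
$$\Pr\{d\text{ is clear},\,A(d)=A\}=\frac{\ell_d(A)}{\ell_d(A)+R^t\{1-\ell_d(A)\}}\ge R^{-t}\ell_d(A).$$

Now suppose $d$ and $d'$ are clear, with $|d\triangle d'|\le2t$ and different minimizers $A$ and $A'$. Multiplying the two defining inequalities gives
$$\frac{\ell_d(A)\,\ell_{d'}(A')}{\ell_d(A')\,\ell_{d'}(A)}>R^{2t}.$$
The left side is a product over $i\in K\cap(d\triangle d')$ of factors in $\{R^{-1},1,R\}$, so it is at most $R^{2t}$. This contradiction shows that $A(d)=A(d')$.

If $i$ is a selected control at $d$, then $d$ is clear and $i\in A(d)$. If $d'$ is clear, then $i\in A(d')$. If $d'$ is not clear, then $i\in K\cap d'$. In both cases $i$ is selected at $d'$. ∎

### 7.2 Proofs

**Proof of Theorem 1.** For $i\in I_0(d)$, write $h_i(d)=g^-(X_i,Y_i^*(d))\in[0,1]$. Sum $\prod_s h_{i_s}(d)$ over ordered $t$-tuples of distinct selected controls, one index at a time. Each successive sum is at least $(F_0(d)-t+1)_+$. Therefore
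$$(F_0(d)-t+1)_+^t\le t!\sum_{G\subseteq I_0(d),\,|G|=t}\ \prod_{i\in G}h_i(d).\tag{4}$$

Fix $e$ of size $n_1+t$. For $i\in e$, let $\bar h_i$ be the maximum of $h_i(e\setminus G')$ over admissible $G'\ni i$, or zero if there is none. Put $\bar h=\sum_{i\in e}\bar h_i$.

Let $G$ be admissible. By Lemma 1(a), every $i\in e\setminus G$ with $\bar h_i>0$ is treated and selected at $e\setminus G$, and satisfies $g(X_i,Y_i(e\setminus G))\ge\bar h_i$. The members of $G$ contribute at most $t$ to $\bar h$. Hence $F_1(e\setminus G)+t\ge\bar h$.

Expanding $\bar h^t$ shows that $t!\sum_{|G|=t}\prod_{i\in G}\bar h_i\le\bar h^t$. It follows that
$$\sum_{G\subseteq e\text{ admissible}}\frac{t!\prod_{i\in G}h_i(e\setminus G)}{\{F_1(e\setminus G)+t\}^t}\le1.$$
Lemma 1(b) and (4) give the moment bound. Markov's inequality and $\kappa_t\le\rho^t$ give (1). ∎

**Proof of Theorem 2.** On $\{1<w<R\}$, define
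$$a=\frac{R-w}{w(R-1)},\qquad b=wa=\frac{R-w}{R-1}.$$
Then $0<a<b<1$, the odds ratio of $b$ to $a$ is $R$, and $1/a-1=R(w-1)/(R-w)$.

Give each unit independently a type and a treated wage $y$, as follows.

- *Ordinary units* have sub-probability law $p_1\mathbf 1\{w(y)\le1\}P(dy)$. They are selected whenever treated. As controls they are selected according to a fixed Bernoulli mark with mean $w(y)$.
- *Competing units* have sub-probability law $p_1\mathbf 1\{w(y)>1\}P(dy)/a(y)$.
- All remaining units are never selected.

By (2), the first two types have total mass at most one. Every untreated wage is zero, and no wage depends on other assignments.

Conditional on the types and wages, apply Lemma 2 to the competing units with $a_i=a(y_i)$ and $b_i=b(y_i)$. An exchange in Assumption 2 changes at most $2t$ assignments. Lemma 2(b) therefore shows that the market has order $t$.

Condition on $D=d$ and on the types, wages and marks. By Lemma 2(a), the law of the set of selected competing units dominates $R^{-t}\ell_d$. Suppose that set were drawn from $\ell_d$. After averaging over types, wages and marks, the units would be independent given $d$. A treated unit would be selected with wage in $dy$ with probability $p_1P(dy)$. A control would be selected with treated wage in $dy$ with probability $p_1w(y)P(dy)=p_0Q(dy)$. This is $\mathbb P_Q$ conditional on $d$. Averaging over the design finishes the proof. ∎

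**Proof of Theorem 3.** Fix $e$ of size $n_1+t$. List as $G_1,\dots,G_N$ the admissible sets $G$ whose members are all missed at $e\setminus G$. Let $q_m,r_m,\beta_m$ be the cutoff, rank and budget at $e\setminus G_m$. Order the list so that $q_1\ge\dots\ge q_N$. A miss requires $r_m\ge1$, so $\beta_m\ge1$.

Take $j\le m$ and $i\in G_j\setminus G_m$. By Lemma 1(a), unit $i$ is treated and selected at $e\setminus G_m$, with a wage within $\varepsilon$ of $Y_i^*(e\setminus G_j)$. Since $i$ is missed at $e\setminus G_j$, the score of this wage exceeds $q_j\ge q_m$.

At most $r_m-1$ treated-selected scores at $e\setminus G_m$ exceed $q_m$. Hence $|G_1\cup\dots\cup G_m|\le r_m-1+t$. These $m$ sets are distinct and have size $t$, so
$$m\le\binom{r_m+t-1}t\le B_t(\beta_m).$$

Suppose $N\ge1$, and let $\underline B$ and $\overline B$ be the smallest and largest of the numbers $B_t(\beta_m)$. Then $N\le\overline B$, and
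$$\sum_{m=1}^N\frac1{B_t(\beta_m)}\le\sum_{m=1}^N\frac1{\max\{m,\underline B\}}\le\int_0^{\overline B}\frac{dz}{\max\{z,\underline B\}}=1+\log\frac{\overline B}{\underline B}.$$

For $z'\ge z>0$ we have $B_t(z')/B_t(z)\le(z'/z)^t$. Every $e\setminus G_m$ is within $t$ exchanges of every $d\subseteq e$ of size $n_1$. The last display is therefore at most $1+t\log\Gamma_t(d)$ for each such $d$. This bound is trivial when $N=0$.

Average over a uniform $d\subseteq e$ and a uniform $e$. The resulting $d$ has the law of $D$. Now apply Lemma 1(b) with
$$f(d,G)=\mathbf 1\{\text{all members of }G\text{ are missed at }d\}/B_t(\beta(d)).$$
This proves the inequality.

In the equality case, all members of $G$ are missed exactly when $G$ lies among the $r+t-1$ highest treated scores in $e$. Thus $N=B_t(r)$ for every $e$. ∎

**Proof of Corollary 1.** For (i), Theorem 3 at order one gives $\mathbb EL\le\rho\beta=\alpha\underline p\,n_0\le\alpha\,\mathbb EM_0$. The conditional probability of a miss is $\mathbb EL/\mathbb EM_0$.

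Part (ii) is Theorem 3 at order one with $\beta=\alpha M_0/\rho$.

For (iii), use $t!\binom Lt\ge(L-t+1)_+^t$ and $t!\,B_t(\beta)\le(\beta+t-1)^t$, and apply Markov's inequality. ∎

**Proof of Proposition 1.** Fix an integer $N$ and let $\gamma=\alpha/9$. For $k=1,\dots,N$, form a group of $\lfloor n\gamma^k\rfloor$ units with treated wage $k$. All other units have treated wage zero and are selected exactly when treated. All untreated wages are zero.

Apply Lemma 2 independently in each group, with $a_i=\alpha/4$ and $b_i=1/2$. Let $R$ be the corresponding odds ratio. The resulting market has order $t$.

With probability at least $1-(1-R^{-t})^N$, the assignment $D$ is clear for some group. Let $k$ be the first such group. All selected controls then have counterfactual wage at least $k$. By the law of large numbers in the $N$ groups,
$$\beta\ge\tfrac14\alpha\gamma^kn-o_p(n).$$
The number of treated-selected wages that are at least $k$ is at most
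$$\frac n2\,\gamma^k\Big(\frac\alpha4+\frac\gamma{1-\gamma}\Big)+o_p(n)\le\tfrac3{16}\alpha\gamma^kn+o_p(n).$$
Outside an event of vanishing probability, this number is smaller than both $\lfloor\beta\rfloor$ and $M_1$. Then $\widehat q<k$ and $L=M_0>0$.

Some realization of the market therefore has $\mathbb E[L/M_0]\ge1-(1-R^{-t})^N-o(1)$. Let $N\to\infty$. ∎

**Proof of Theorem 4.** *Attainability.* Take $u<u'<\delta^{1/t}\alpha\pi$ with $u'>0$. Use complete randomization with $n_1=\lfloor n/2\rfloor$ and the constant budget $\beta=u'p_1n_1$. Report the cutoff of Algorithm 1 if
$$t-1+\delta^{-1/t}\rho(\beta+t-1)\le\alpha M_0,$$
and report $+\infty$ otherwise. The rule is valid by Corollary 1(iii). Under the benchmark the displayed condition holds with probability tending to one, because $\delta^{-1/t}u'p_1<\alpha p_0$. The cutoff converges in probability to $1-u'<1-u$.

*Converse.* It suffices to rule out $u=v\alpha\pi$ with $\delta^{1/\{(1+\eta)t\}}<v<1$. Take $\alpha'$ slightly larger than $\alpha$, and set
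$$v'=\frac u{\alpha'\pi},\qquad \eta'=\frac{\alpha'p_0}{1-p_1},\qquad \frac1R=v'\{1-\eta'(1-v')\}.$$
Let $Q$ spread mass $\alpha'$ uniformly on $(1-u,1]$ and the rest uniformly on $[0,1-u]$. On the first interval $w=1/v'<R$, and on the second $w\le1$. The left side of (2) equals
$$u\,\frac{1-v'}{v'-1/R}=\frac u{v'\eta'}=\frac{1-p_1}{p_1},$$
so Theorem 2 applies.

As $\alpha'\downarrow\alpha$, the weighted arithmetic–geometric mean inequality gives
$$1/R\to v(1-\eta+\eta v)\ge v^{1+\eta}>\delta^{1/t}.$$
We may therefore fix $\alpha'$ with $\delta R^t<1$. Every valid rule then satisfies $\mathbb P_Q(L>\alpha M_0)\le\delta R^t<1$.

Suppose $\mathbb P_P(\widehat q\le1-u)\to1$. The same holds under $\mathbb P_Q$, because the observed data have the same law. Under $\mathbb P_Q$, the fraction of selected controls with counterfactual wage above $1-u$ tends to $\alpha'>\alpha$. Hence $\mathbb P_Q(L>\alpha M_0)\to1$, a contradiction. ∎

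**Proof of Theorem 5.** *(i)* For $y\in[0,1]$, let $F_{0,y}$ and $F_{1,y}$ be the totals in Theorem 1 for the indicator that the wage exceeds $y$. Define
$$Z_y=\log\max\left\{1,\frac{(F_{0,y}-t+1)_+}{\rho(F_{1,y}+t)}\right\}.$$
Theorem 1 gives $\mathbb Ee^{tZ_y}\le2$. By Jensen's inequality, $\mathbb E\exp(t\int_0^1Z_y\,dy)\le2$. Hence $\int_0^1Z_y\,dy\le\log(2/\delta)/t$ with probability at least $1-\delta$.

Since $1-e^{-z}\le z$ and $F_{0,y}\le M_0$,
$$(F_{0,y}-t+1)_+\le\rho(F_{1,y}+t)+M_0Z_y.$$
Using $\rho\le n_0/n_1$, and $F_{0,y}\le M_0$ once more, we obtain
$$\frac{F_{0,y}}{M_0}\le\min\Big\{1,\frac{n_0F_{1,y}}{n_1M_0}\Big\}+\frac{nt}{n_1M_0}+Z_y.$$
Integrate over $y$. The left side integrates to $M_0^{-1}\sum_i(Y_i^*(D)-\varepsilon)_+\ge\theta-\varepsilon$.

*(ii)* Let $v=(4\delta)^{1/(2t)}$ and $R=v^{-2}$. Take $P=\mathrm{Bernoulli}(v/4)$ and $Q=\mathrm{Bernoulli}(1/2)$. Then $\mu(P,\pi)=v/2$, $w(1)=1/v<R$ and $w(0)\le1$. The left side of (2) is $1/4$ and the right side is $1$.

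Theorem 2 gives $\mathbb P_Q(M_0>0,\ \theta>\widehat\theta)\le\delta R^t=1/4$. Given the observed data, the counterfactual wages are independent fair coins. So $\theta\ge1/2$ with conditional probability at least $1/2$ whenever $M_0>0$. Since $\widehat\theta<1/2$ implies $M_0>0$, it follows that $\mathbb P_P(\widehat\theta<1/2)\le1/2$. This is the claim.

*(iii)* Let $c$ attain the minimum in (3) for $s=\delta^{1/t}\pi$. Use complete randomization with $n_1=\lfloor n/2\rfloor$, and apply (1) to $g=(y-c)_+$. Since $\theta\le c+F_0/M_0$, the bound
$$c+\frac{t-1+\delta^{-1/t}\rho(F_1+t)}{M_0}$$
is valid. Under the benchmark it converges in probability to $\mu(P,\delta^{1/t}\pi)$.

For the converse, take $1<R'<R<\delta^{-1/t}$. Let $Q$ attain the maximum in (3) for $s=\pi/R'$. Then $w\le R'$, so the left side of (2) is at most $R(R'-1)/(R-R')$. Condition (2) holds for all sufficiently small $p_1$.

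For those $p_1$, every valid bound satisfies $\mathbb P_Q(M_0>0,\ \theta>\widehat\theta)\le\delta R^t<1$. Under $\mathbb P_Q$, the target $\theta$ converges in probability to $\mu(P,\pi/R')$. Thus $\mathbb P_P(\widehat\theta\le u)\to1$ forces $u\ge\mu(P,\pi/R')$. Let $R'\uparrow\delta^{-1/t}$ and use the continuity of $\mu(P,\cdot)$. ∎

**Proof of Corollary 2.** For sufficiency, use Theorem 5(i) with $n_1=\lfloor n/2\rfloor$ and order $\min\{t_n,\lfloor\sqrt n\rfloor\}$. The added terms are $O_p(1/t_n+n^{-1/2})$. The proportion $M_0/n_0$ and the treated tail proportions have variances at most $1/n_0$ and $1/n_1$. Since $p_0\ge1/4$, we have $\widehat\mu-\mu(P,\pi)=O_p(n^{-1/2})$ uniformly.

For necessity, the excess in Theorem 5(ii) is at least $(1-\sqrt{4\delta})/(2t_n)$. This quantity must tend to zero for consistency, and must be $O(n^{-1/2})$ for the root-$n$ rate. ∎
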